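# SpecFill: Asymptotically Tight Competitive Bounds for Route-Aware Speculative Decoding with an Expert Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

An offloaded mixture-of-experts (MoE) decoder must decide which draft tokens to verify and which experts to keep on the GPU. We treat the two decisions as one online problem. A cycle costs a fixed time plus a time per expert transfer, and the decoder knows the commit probabilities and routes of its candidate pool. It has $M$ cache slots shared by all layers. We compare it with the best policy that has $h<M$ slots and knows the whole workload, though not the sampled text, and we write $c=M/(M-h)$. We propose SpecFill, a polynomial-time randomized decoder with competitive ratio $c+O(\sqrt{c\log 2c})$ for every language model, routing, and tree-size limit. Conversely, for every rational $c>1$, no randomized online decoder guarantees a ratio below $c$ for all cache sizes and tree-size limits. The worst-case ratio is therefore $(1+o(1))c$ as $c$ grows, whereas randomized paging achieves $O(\log c)$. Selectors that ignore the cache have no ratio bounded in terms of $c$.

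## 1 Introduction

When the experts of an MoE model live in host memory, decoding pays for every forward pass and for every expert copied to the GPU. Speculative decoding reduces the number of passes (Leviathan et al., 2023), and an expert cache reduces the number of copies. The two interact. The cache determines which draft branches are cheap, and the verified branches, including rejected ones, determine which experts are worth caching.

Existing analyses study one side at a time. SpecFit (Cao et al., 2026) prices a draft tree by the union of its experts and maximizes predicted tokens per unit of time in each cycle. Its guarantee assumes that cycle states are independent of earlier selections, and it folds cache hits into one fitted coefficient. A real cache carries each selection into later cycles. Paging theory handles such state (Sleator and Tarjan, 1985; Fiat et al., 1991), but it takes the accesses as given. A speculative decoder chooses its own accesses, and the optimal decoder may choose different ones.

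We propose SpecFill, which makes both decisions by one process. Every possible continuation pays, in proportion to its probability, toward the first expert that blocks it. The decoder verifies the nodes whose experts are fully paid for. For any comparison tree, payments to experts outside it are bounded by the probability of decoding past it. This lets us charge cache pollution to the cycles of an optimal policy that we never compute.

Our contributions, for known probabilities and routes and a shared cache, are as follows:

- We prove that SpecFill is $\bigl(c+O(\sqrt{c\log 2c})\bigr)$-competitive, with no independence assumption on cycles (Theorem 1). It runs in polynomial time, although SpecFit's size-limited selection for a single cycle is NP-hard.
- We prove a lower bound of $c$ for randomized decoders with unlimited computation, on instances with large caches and trees (Theorem 2). Speculation thus removes the exponential advantage that randomization has in paging.
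- We show that ignoring the cache can cost a factor $\Omega(\sqrt h)$, whatever the eviction rule and the extra memory (Proposition 2). Against policies whose trees fit in their cache, we also give a deterministic $(2c+2)$-competitive decoder and bound its loss under an inexact drafter (Proposition 1).

## 2 Background

This section defines the joint problem and explains why neither paging nor per-cycle selection solves it.

**Tree-based speculative decoding.** A *request* is a finite rooted tree of prefixes. Each internal node $v$ has a distribution over its children and a finite set $E(v)$ of experts, where experts of different layers are distinct. Leaves mark the end of the output. A *workload* is a finite sequence of requests. Its *text* consists of one random root-to-leaf path per request, drawn independently.

A *tree at $s$* is a connected set of internal nodes whose top node is $s$. We write $U(S)=\bigcup_{v\in S}E(v)$, and $S_v$ for the part of $S$ at or below $v$. A cycle with root $s$ verifies a tree $S$ at $s$ with at most $K\ge1$ nodes besides $s$. This reveals the text up to its first node outside $S$, the *exit node*. The exit node becomes the next root, or ends the request if it is a leaf.

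**Cycle time with an expert cache.** Along with $S$, the decoder chooses the cache $C'$ that replaces its current cache $C$. The cycle costs

$$b+\beta\,\bigl|(U(S)\cup C')\setminus C\bigr|,\qquad b,\beta>0. \tag{1}$$

Experts may be used without being kept, so $U(S)$ can exceed the cache. The cache starts empty and persists across requests. Equation 1 is SpecFit's time model with actual transfers in place of expert demand and with one intercept. If the intercept varies with $|S|$ between $b$ and $\gamma b$, our upper bounds grow by a factor of at most $\gamma$.

Let $\mathrm{OPT}_h$ be the least expected cost of a policy with $h$ slots that knows every tree, probability, and route of the workload. This policy still learns the text only through verification. An *online* decoder does not see future requests. It is *$\rho$-competitive* if its expected cost is at most $\rho\,\mathrm{OPT}_h$ plus a constant independent of the workload. The online decoder has $M>h\ge0$ slots, and we put

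$$d=M-h,\qquad c=M/d,\qquad \Lambda=1+\ln c .$$

**Why the cache changes selection.** Three difficulties arise. First, an expert may never pay for itself in one cycle and still pay for itself over many. Second, loading experts for unlikely branches displaces useful ones. Third, the best tree may be much larger than the cache, because one wide forward shares each transfer among many tokens. Section 3 addresses these in turn.

## 3 Method

SpecFill builds trees by a pouring process (Section 3.1) and groups cycles into marking phases (Section 3.2). Between phases it may verify a tree without changing the cache (Section 3.3).

### 3.1 Building Trees by Pouring

Fix a tree $\mathcal D$ at $s$, called the *domain*. Each of its nodes lists some *resources* in a fixed order. A resource has a level in $[0,1]$ and is *full* at level 1. The resources of $s$ are full. A random continuation from $s$ reads the lists of its nodes until it leaves $\mathcal D$. Its *bottleneck* is the first resource it reads that is not full, if there is one.

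To *pour for time $t$*, raise each level at a rate equal to the probability that the resource is the bottleneck. The total increase is at most $t$. The output is the tree of all $v\in\mathcal D$ such that every resource on the path from $s$ through $v$ is full.

SpecFill uses this process twice.

**Candidate pools.** Take all internal nodes at or below $s$ as the domain. Give each node other than $s$ one private resource at level 0, and pour for time $K$. The output $P$ has at most $K$ nodes besides $s$. It serves as the *pool* until the text leaves it, and all cycles until then verify subsets of $P$.

**Filling cycles.** Here the resources are experts, and their levels persist between cycles. At root $s\in P$, set the levels of $E(s)$ to 1. Pour for time $m$ on the domain $P_s$ with lists $E(v)$, and verify the output. The *mass* of the cycle is the total increase in levels. We take

$$m=\mu b/\beta,\qquad \mu=\sqrt{c/\Lambda}\ge1 .$$

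### 3.2 Phases and Eviction

A *phase* $\varphi$ starts with all expert levels at 0 and runs filling cycles. It ends with the first cycle that brings its total mass $G(\varphi)$ to at least $M$. Let $C_\varphi$ be the $M$ experts of highest final level. Ties favor experts that became full earlier and then follow a fixed order.

The cache follows the randomized marking rule of Fiat et al. (1991). Each cycle but the last marks the experts that became full, and the last marks the rest of $C_\varphi$. Marking an absent expert loads it and evicts a uniformly random unmarked one. Empty slots count as placeholder experts. The phase therefore ends with cache $C_\varphi$, whatever the random choices.

Let $n(\varphi)$ count the members of $C_\varphi$ that were absent when the phase began, with $n=0$ by convention for the first phase. The *charge* of the phase is

$$\kappa(\varphi)=\frac bm\,G(\varphi)+\beta\bigl(n(\varphi)\ln c+G(\varphi)-h\bigr). \tag{2}$$

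The two terms account for its cycles and its transfers.

### 3.3 Bypassing, Guarantees, and Available Information

A *bypass* verifies a tree $S\subseteq P$ and leaves the cache $C$ unchanged. Its charge is its cost plus a penalty:

$$b+\beta|U(S)\setminus C|+\Pi,\qquad \Pi=bM/m .$$

At each root, SpecFill applies the first of these rules that fits.

1. If a phase is in progress, continue it.
2. If this is the first cycle of a pool, start a phase.
3. Otherwise, start a phase or make a bypass, as the *planner* directs.

The planner minimizes the expected total charge of the remaining bypasses in the current pool and of the remaining phases that end in it. Appendix A.4 computes its choice by dynamic programming and minimum cuts.

**Theorem 1.** *Let $0\le h<M$, $K\ge1$, and $b,\beta>0$. Given exact next-token probabilities and routes on each pool, SpecFill has expected cost at most*

$$\bigl(c+88\sqrt{c\Lambda}\bigr)\,\mathrm{OPT}_h+3\beta M$$

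*on every workload. The number of arithmetic operations per pool is polynomial in $K$, $M$, the vocabulary size, and $\max_v|E(v)|$.*

We have not optimized the constant 88. A simpler decoder has small constants against a restricted class. Call a policy *resident* if $U(S)\subseteq C'$ in each of its cycles, and let $\mathrm{OPT}^{\rm res}_h$ be the optimum over resident policies.

**Proposition 1.** *Run phases back to back with $m=b/\beta$, no bypasses, and any deterministic choice of unmarked experts to evict. The expected cost is at most $(2c+2)\,\mathrm{OPT}^{\rm res}_h+2\beta M$. If the decoder has exact routes but pours with draft probabilities $q$ in place of the true probabilities $p$, the expected cost is at most*

$$(6c+3)\,\mathrm{OPT}^{\rm res}_h+(6c+4)\,b\,\Delta+3\beta M,$$

*where $\Delta=\mathrm{KL}(p\,\|\,q)$ is the divergence between the two laws of the whole text.*

**Route information.** SpecFill reads routes and next-token distributions only at the at most $K+1$ nodes of each pool. Like SpecFit with its route atlas, it receives those routes before verification and is not charged for them. The target executes every routed expert of every verified token.

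## 4 Lower Bounds

### 4.1 All Online Decoders

In ordinary paging, random marking improves the ratio from about $c$ to $O(\log c)$ (Young, 1991). No such improvement is possible here.

**Theorem 2.** *For every rational $c>1$ and every $\rho<c$, there are $M,h,K,b,\beta$ with $M/(M-h)=c$ for which no randomized online decoder is $\rho$-competitive. This holds for one MoE layer with top-1 routing, even if the decoder sees all probabilities and routes of the current request and has unlimited computation.*

The construction groups experts into phrases, and one missing expert interrupts a phrase. A good cache confines its missing experts to few phrases. Each request merges the previous phrases at random, which scatters the online decoder's missing experts. All experts stay equally frequent within the phrases, so frequencies give no hint of what to evict.

### 4.2 Selectors That Ignore the Cache

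A decoder is *cache-blind* if its trees depend only on the current request, the revealed text of that request, and randomness drawn for that request. SpecFit's rule with frozen coefficients is an example.

**Proposition 2.** *For all $1\le h<M$ there is a $K$ such that, with $b=\beta$, no cache-blind decoder has competitive ratio below $\lfloor\sqrt h\rfloor/64$, whatever its eviction and prefetching rule.*

## 5 Related Work

**Paging.** Sleator and Tarjan (1985) prove the optimal deterministic ratio $M/(M-h+1)$. Our phases and the calculation in Lemma 4 come from the marking algorithm (Fiat et al., 1991; Young, 1991). Later models add rejection penalties (Epstein et al., 2015), bundles (Qin and Etesami, 2020), and MoE layers (Angelopoulos et al., 2025). In these models both players face the same accesses. In ours, each player chooses its own accesses and its own division of the text into cycles.

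**Draft-tree construction and selection.** SpecFit and EVICT (Pan et al., 2026) optimize one cycle at a time. Amankulov and Mamatin (2026) optimize draft lengths offline along a reference text. Pankratov and Alistarh (2025) bound the tokens per cycle for known probabilities and constant cycle cost. Without transfers, our problem is the tree layout problem of Gil and Itai (1999), for which taking the most probable nodes can lose an almost logarithmic factor (Alstrup et al., 2002). Our planner combines their style of recursion with the closure reduction of Picard (1976), which SpecFit also uses. Pouring borrows its idea from the divisible sandpile (Levine and Peres, 2009).

**Speculative decoding with expert caches.** CCAMoE (Zhang et al., 2026) coordinates draft length with cache updates, and H-OPT (2026) uses drafts to guide eviction. Bacon et al. (2026) bound the transfers needed on a fixed trace. We know of no earlier competitive guarantee against a policy that optimizes both its trees and its cache.

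## 6 Conclusion

With known pool probabilities and routes, tree selection and expert caching can be solved together within a factor $c+O(\sqrt{c\log 2c})$ of the optimum, and the leading term cannot be improved. The lower bound needs caches and trees that grow rapidly with $c$, so better ratios may hold at particular sizes. Equal cache sizes, predicted routes, and transfers that overlap computation are outside these results. We report no measurements.

## Appendix A. Decoding Theory and Proofs

### A.1 Pouring and Reference Blocks

**Lemma 1.** *Pour for time $t$ from $s$. Let $g$ be the vector of level increases and $u$ the exit node of the output tree. For any tree $T$ at $s$, let $R$ be the set of resources listed in $T\cap\mathcal D$. Then*

$$t\Pr(u\in T\cap\mathcal D)\le\sum_{e\in R}g_e,\qquad \sum_{e\notin R}g_e\le t\Pr(u\notin T).$$

*Proof.* Fix a continuation. If $u\in T\cap\mathcal D$, some resource of $u$ never becomes full. At all times the continuation then has a bottleneck at $u$ or above it, and this bottleneck lies in $R$.

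Suppose instead that at some time its bottleneck is outside $R$. That bottleneck is read at a node $v\notin T$. Levels only rise, so all earlier nodes of the continuation belong to the output tree. Hence $u$ is $v$ or a descendant of $v$, and $u\notin T$.

Average both statements over continuations and integrate over time. ∎

Fix an optimal deterministic *reference* policy. Its trees along the text are the *blocks* $T_1,\dots,T_Y$, and each internal node of the text lies in exactly one block. Let $H_i$ be its cache at the start of block $i$. By adding placeholders and postponing evictions, we may assume $|H_i|=h$. Put

$$x_i=|(U(T_i)\cup H_{i+1})\setminus H_i|,\qquad X=\sum_i x_i .$$

Its expected cost is $b\,\mathbb EY+\beta\,\mathbb EX$. The text up to the root of block $i$ determines $T_i$ and $x_i$.

The pools also partition the internal nodes of the text, and they depend only on the text. An *overlap* is a pair of a pool and a block that share a text node. Let $\tilde Y$ count the overlaps, and let $\tilde X$ be the sum of $x_i$ over all overlaps $(P,T_i)$.

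**Lemma 2.** *The expected number of pools is at most $2\,\mathbb EY$. Moreover, $\mathbb E\tilde Y\le3\,\mathbb EY$ and $\mathbb E\tilde X\le3\,\mathbb EX$.*

*Proof.* Condition on the text up to the root of a block $T$. For a pool rooted at $s\in T$, apply Lemma 1 to $T_s$. The next pool is also rooted in $T$ with probability at most $1/K$ times the amount poured into $T_s\setminus\{s\}$.

A node receives a positive amount only if its parent is in the pool. Successive pools are disjoint, so each node receives from at most one pool. The non-root nodes of $T$ thus receive at most $K$ in total. In expectation, at most one pool rooted in $T$ therefore has its successor rooted in $T$, and at most two pools are rooted in $T$.

At most one other pool overlaps $T$. Sum over blocks, with weights $1$ or $x_i$. ∎

For a filling cycle rooted in block $T_i$, its *stray mass* is the increase in levels outside $U(T_i)$.

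**Lemma 3.** *Consider any run whose cycles lie inside the pools, and whose trees and starting levels are determined by the revealed text. Its expected total stray mass is at most $m\,\mathbb EY$. Its expected number of filling cycles is at most $2\,\mathbb EY+\mathbb E[\text{total mass}]/m$.*

*Proof.* The experts of the root $s$ are never stray. By Lemma 1 for $(T_i)_s$, the stray mass of a cycle is at most $m$ times the conditional probability that its exit node is outside $T_i$. This event occurs for at most one cycle rooted in each block.

By Lemma 1 for $P_s$, a filling cycle exits inside the pool with conditional probability at most its mass divided by $m$. Each pool has only one cycle that exits outside it, and Lemma 2 counts the pools. ∎

### A.2 Phases

**Lemma 4.** *Given the text, a complete phase makes at most $G$ transfers. Unless it is the first phase, it makes at most $n\ln c+G-h$ transfers in expectation.*

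*Proof.* The phase marks exactly the $M$ experts of $C_\varphi$. A verified tree uses only full experts, and these are all marked except possibly in the last cycle. There, at most $G-M$ full experts lie outside $C_\varphi$. This proves the first claim.

The order of the marks does not depend on the evictions. Consider marking an expert of the starting cache when $j$ such experts are still unmarked, so that $n<j\le M$. The absent ones form a uniformly random subset of these $j$, of size at most $n$. If $n=0$, marking causes no loads. Otherwise its expected number of loads is at most

$$n+\sum_{j=n+1}^M\frac nj\le n+n\ln c+n\ln\frac dn\le n\ln c+d .$$

Adding $G-M$ gives the second claim. ∎

A phase *spans* the blocks from the one containing its first root through the one containing its last root. Let $x(\varphi)$ be the sum of $x_i$ over these blocks, let $\sigma(\varphi)$ be its stray mass, and put $w(\varphi)=x(\varphi)+\sigma(\varphi)$.

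**Lemma 5.** *For a complete phase $\varphi$ and each block $i$ that it spans,*

$$d\le G-h\le w,\qquad G\le cw,\qquad |H_i\setminus C_\varphi|\le|C_\varphi\setminus H_i|\le2w .$$

*Proof.* Let $z$ be the final levels, and let $A$ be the union of $H_j\cup U(T_j)$ over the spanned blocks. Then $H_i\subseteq A$ and $|A|\le h+x(\varphi)$. The levels outside $A$ sum to at most $\sigma(\varphi)$, so those outside $H_i$ sum to at most $w$. Hence $M\le G\le h+w$. This gives $w\ge d$ and $G\le(h/d+1)w=cw$.

It also gives $\sum_{e\in H_i}(1-z_e)\le h-G+w\le w-d$. Since $|C_\varphi\setminus H_i|=|H_i\setminus C_\varphi|+d$, we can pair each $e\in H_i\setminus C_\varphi$ with a distinct $e'\in C_\varphi\setminus H_i$. The choice of $C_\varphi$ implies $(1-z_e)+z_{e'}\ge1$. Summing over the pairs gives $|H_i\setminus C_\varphi|\le2w-d$. ∎

### A.3 The Bound in Theorem 1

Put $\delta=\min\{1/2,\,6/\mu\}$ and $c'=c/(1-\delta)\le2c$. Call block $i$ *large* if $x_i>\delta d$.

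**Step 1: replacing the planner.** Call a complete phase *anchored* if it contains the first cycle of some pool, and let $\mathcal A$ be the set of anchored phases. If the phase containing a pool's first cycle ends in that pool, the pool's remaining cycles form its *tail*. All bypasses and all other complete phases lie in tails.

In each tail, define a *shadow run* from the same state on the same text. It repeats two actions, stopping as soon as the text leaves the pool $P$:

1. If the root $s$ lies in a large block $T_i$, bypass with the tree $(T_i)_s\cap P$.
2. Run one phase.

Let $\mathcal S$ be the set of shadow phases that end within their pool. Let $N_{\rm r}$ and $N_{\rm s}$ count the real and shadow bypasses.

The shadow uses no unrevealed text, so the planner's expected charge in a tail is at most the shadow's. Lemmas 3 and 4 now bound the expected cost of SpecFill by

$$2b\,\mathbb EY+3\beta M+\mathbb E\Bigl[\sum_{\varphi\in\mathcal A\cup\mathcal S}\kappa(\varphi)+\sum_{\text{shadow bypasses}}\bigl(b+\beta|U(S)\setminus C|\bigr)+\Pi(N_{\rm s}-N_{\rm r})\Bigr]. \tag{3}$$

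We subtract $\Pi N_{\rm r}$ because the penalty is not a real cost. The term $3\beta M$ covers the marking loads of the first phase, and the mass and loads of an unfinished last phase.

**Step 2: summing the weights.** The *hybrid run* follows the real run outside tails and the shadow inside them. At each new pool it adopts the real run's levels. Lemma 3 applies to the real and hybrid runs, so their total stray masses $\sigma_{\rm r}$ and $\sigma_{\rm h}$ each have expectation at most $m\,\mathbb EY$.

Each block spanned by a phase overlaps a pool that contains a cycle of that phase. A pool contains cycles of at most two anchored phases. Therefore

$$\sum_{\varphi\in\mathcal A}x(\varphi)\le2\tilde X . \tag{4}$$

Let $\mathcal L$ contain, for each tail, the last real phase that starts and ends in it, if there is one. The same argument gives $\sum_{\mathcal L}x(\varphi)\le\tilde X$.

For $\varphi\in\mathcal S$, let $x^\circ(\varphi)$ sum $x_i$ over the blocks whose root lies between the first and last roots of $\varphi$, inclusive. These stretches of text are disjoint, so $\sum_{\mathcal S}x^\circ(\varphi)\le X$. A shadow phase starts at the root of a block if it follows a bypass, and otherwise in a block that is not large. Thus $x(\varphi)\le x^\circ(\varphi)+\delta d$. Since $d\le w(\varphi)$,

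$$w(\varphi)\le\frac{x^\circ(\varphi)+\sigma(\varphi)}{1-\delta}\qquad(\varphi\in\mathcal S). \tag{5}$$

Let $W$ be the sum of $w$ over $\mathcal A$, $\mathcal L$, and $\mathcal S$. Then $W\le3\tilde X+\sigma_{\rm r}+2(X+\sigma_{\rm h})$, so

$$\mathbb EW\le11\,\mathbb EX+3m\,\mathbb EY . \tag{6}$$

Each shadow bypass finishes a different overlap with a large block. Hence

$$N_{\rm s}\le\tilde Y,\qquad N_{\rm s}\le\tilde X/(\delta d). \tag{7}$$

**Step 3: the mass terms.** To obtain the leading constant, each unit of stray mass may be multiplied by $c$ only once. Call an anchored phase *spoiled* if it starts in a tail in which either run makes a bypass. There are at most $N_{\rm r}+N_{\rm s}$ spoiled phases.

In a tail without bypasses, the real and shadow runs coincide. The unspoiled anchored phases and the phases of $\mathcal S$ therefore consist of disjoint sets of hybrid cycles. Their stray masses sum to at most $\sigma_{\rm h}$.

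By Lemma 5, we may use $G\le M+w$ for spoiled phases and $G\le cw$ for the others. With Equations 4 and 5, this gives

$$\sum_{\mathcal A\cup\mathcal S}G\le c'\sigma_{\rm h}+\sigma_{\rm r}+2c\tilde X+c'X+M(N_{\rm r}+N_{\rm s}).$$

Multiply by $b/m=\beta/\mu$ and add $\Pi(N_{\rm s}-N_{\rm r})$. The terms in $N_{\rm r}$ cancel. By Equation 7 and Lemma 2, the expectation of the result is at most

$$(c'+1)\,b\,\mathbb EY+\Bigl(\frac{8c}\mu+\frac{6c}{\mu\delta}\Bigr)\beta\,\mathbb EX . \tag{8}$$

**Step 4: the transfer terms.** Let $\varphi\in\mathcal A\cup\mathcal S$ be any phase but the first, and let $\psi$ be the phase before it in its own run. The first shadow phase of a tail follows the anchored phase that precedes the tail. Thus $\psi$ belongs to $\mathcal A$, $\mathcal L$, or $\mathcal S$, and it precedes at most two such phases $\varphi$.

Let block $i$ contain the last root of $\psi$, and let block $j$ contain the first root of $\varphi$. By Lemma 5,

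$$n(\varphi)\le|C_\varphi\setminus H_j|+|H_j\setminus H_i|+|H_i\setminus C_\psi|\le2w(\varphi)+\sum_{i\le k<j}x_k+2w(\psi).$$

The ranges $[i,j)$ are disjoint over $\mathcal A$, and also over $\mathcal S$. So $\sum n(\varphi)\le6W+2X$. Lemma 5 also gives $\sum(G-h)\le W$.

A shadow bypass directly follows a phase $\psi\in\mathcal A\cup\mathcal S$, a different one for each bypass. If it is rooted in block $j$, and $i$ is as above, it transfers at most

$$|U(T_j)\setminus C_\psi|\le x_j+\sum_{i\le k<j}x_k+2w(\psi)$$

experts. These amounts sum to at most $\tilde X+X+2W$. By Equation 6, the expected total of all transfer terms in Equation 3 is at most

$$\beta\,\mathbb E\bigl[(6W+2X)\ln c+3W+\tilde X+X\bigr]\le68\Lambda\,\beta\,\mathbb EX+18\mu\Lambda\,b\,\mathbb EY . \tag{9}$$

**Step 5: the total.** Substitute Equations 8 and 9 and $b\,\mathbb EN_{\rm s}\le3b\,\mathbb EY$ into Equation 3. The expected cost is at most

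$$(c'+6+18\mu\Lambda)\,b\,\mathbb EY+\Bigl(\frac{8c}\mu+\frac{6c}{\mu\delta}+68\Lambda\Bigr)\beta\,\mathbb EX+3\beta M .$$

Let $\xi=\sqrt{c\Lambda}$, so that $\xi=c/\mu=\mu\Lambda\ge\Lambda\ge1$. Then $c'\le c(1+2\delta)\le c+12\xi$ and $6c/(\mu\delta)=\max\{c,12\xi\}$. The two coefficients are at most $c+36\xi$ and $c+88\xi$. ∎

### A.4 Complexity and Exact Planning

Pouring rates change only when a resource becomes full. There are at most $K$ such events when building a pool, and at most $|U(P)|$ in a filling cycle.

A phase that starts and ends in $P$ is determined by its first and last roots, because its levels start at zero and do not depend on the cache. The planner therefore meets at most $1+|P|^2$ caches. Let $V(s,C)$ be its optimal remaining charge at root $s$ with cache $C$, with $V=0$ outside $P$. We compute $V$ from the deepest nodes upward.

Starting a phase is evaluated by simulating it along the paths of $P$. A bypass with tree $S$ has value $b+\Pi+\beta|U(S)\setminus C|+\sum_u f(u)$, where $u$ ranges over the possible exit nodes and $f(u)=\Pr(u\mid s)V(u,C)$. The last sum is additive over nodes:

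$$\sum_u f(u)=\sum_{v\in S}\ \sum_{u\text{ child of }v}f(u)-\sum_{v\in S\setminus\{s\}}f(v).$$

Each selected node forces its parent and its experts to be selected, and each uncached expert has weight $\beta$. This is a minimum-weight closure problem, which one minimum cut solves (Picard, 1976). No size constraint is needed, because the pool itself obeys the limit. This completes the proof of Theorem 1. ∎

### A.5 Proof of Proposition 1

Take the reference to be resident, so $U(T_i)\subseteq H_{i+1}$. A complete phase spanning blocks $i$ through $j$ places all its non-stray mass in $H_{i+1}\cup\dots\cup H_{j+1}$. Hence $M\le G\le h+w'$ with $w'=x_{i+1}+\dots+x_j+\sigma(\varphi)$, and $G\le cw'$ as in Lemma 5.

The ranges $(i,j]$ are disjoint over phases. If $\sigma$ is the total stray mass, the total mass therefore satisfies

$$G_{\rm tot}\le c(X+\sigma)+M .$$

The first claim of Lemma 4 holds for any choice of unmarked experts to evict, so there are at most $G_{\rm tot}$ transfers. Lemma 3 with $m=b/\beta$ bounds the expected cost by $2b\,\mathbb EY+2\beta\,\mathbb EG_{\rm tot}$ and gives $\mathbb E\sigma\le m\,\mathbb EY$. This proves the first bound.

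Now pour with $q$, so that Lemma 1 holds under $q$. For a tree $S$, let $\Delta_S$ be the KL divergence between the laws of its exit node under $p$ and $q$. KL divergence dominates squared Hellinger distance, so every event $F$ about the exit node has $(\sqrt{p(F)}-\sqrt{q(F)})^2\le\Delta_S$. Thus

$$p(F)\le2q(F)+2\Delta_S,\qquad q(F)\le2p(F)+2\Delta_S .$$

By the chain rule, the expected sum of $\Delta_S$ is $\Delta$, both over pools and over cycles. Inserting these inequalities into the proofs of Lemmas 2 and 3 gives

$$\mathbb E[\text{pools}]\le3\,\mathbb EY+2\Delta,\qquad \mathbb E[\text{cycles}]\le3\,\mathbb EY+4\Delta+\frac{2\,\mathbb EG_{\rm tot}}m,\qquad \mathbb E\sigma\le2m(\mathbb EY+\Delta).$$

The expected cost is at most $b(3\,\mathbb EY+4\Delta)+3\beta\,\mathbb EG_{\rm tot}$, and the second bound follows. ∎

## Appendix B. Lower-Bound Constructions

### B.1 Proof of Theorem 2

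**Parameters.** Fix a small rational $\eta>0$ and put

$$\theta=1-(1-\eta)(1-1/c)\le1/c+\eta,\qquad D=\lceil1/\eta\rceil,\qquad a=\lceil4/\eta^2\rceil,\qquad \tau=\lceil2/\eta^3\rceil .$$

Choose an integer $J\ge2D/\eta^3$ such that $\eta J$ and $\theta J$ are integers. There are $N=Ja^\tau$ experts. Set

$$M=(1-\eta)N,\qquad h=(1-\theta)N,\qquad \beta=1,\qquad B=\eta^2N/2,\qquad b=B/D .$$

Then $M/(M-h)=c$.

**Workload.** An *epoch* has $\tau$ requests. Let $\mathcal P_0$ partition the experts into singletons. Obtain $\mathcal P_t$ by merging the parts of $\mathcal P_{t-1}$ uniformly at random in groups of $a$.

Request $t$ has a root token, routed to expert 1, followed by $D$ *phrases*. Each phrase picks a part of $\mathcal P_t$ uniformly and independently. It lists the members of that part in a fixed order, with one token routed to each. Let $K$ be the largest number of nodes in such a request. The workload repeats independent epochs.

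**Offline cost.** In each epoch, leave out $\theta J$ parts of $\mathcal P_\tau$ and cache the other $h$ experts, at cost at most $N$. Each phrase is then entirely missing with probability $\theta$, and entirely cached otherwise.

Start a cycle at the root of each request and at the first token of each missing phrase. Verify that root or phrase, and every continuation up to the next missing phrase. Such a cycle transfers at most $N/J\le\eta b$ experts. Since $N\le\eta\tau B$, the expected cost of an epoch is at most

$$N+\tau(1+\theta D)(1+\eta)b\le\tau B\bigl[\eta+(1+\eta)(1/c+2\eta)\bigr]. \tag{10}$$

**Online cost.** Condition on everything before request $t$, and fix a set $Z$ of $\eta N$ experts outside the cache. Call a part of $\mathcal P_t$ *light* if less than an $\eta/2$ fraction of it lies in $Z$.

For a uniformly chosen part, this fraction is the mean of $a$ samples, drawn without replacement from numbers in $[0,1]$ with mean $\eta$. Its variance is at most $\eta/a$. By Chebyshev's inequality, the fraction $\lambda$ of light parts has $\mathbb E\lambda\le4/(\eta a)\le\eta$.

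Call a part *blocked* while it contains an expert of $Z$ that has not been transferred during this request. Unblocking non-light parts that make up an $\eta$ fraction of all parts takes at least $\eta N\cdot\eta/2=B$ transfers. So with fewer than $B$ transfers, at least a $1-\eta-\lambda$ fraction of the parts is blocked.

For phrase $k$, consider the cycle whose tree contains the text token just before it. Let $F_k$ be the event that, after the transfers of this cycle, either the request has used at least $B$ transfers or the part chosen by phrase $k$ is blocked. This cycle is determined before phrase $k$ is revealed. Hence $\Pr(F_k)\ge1-\eta-\mathbb E\lambda\ge1-2\eta$.

If the request uses at least $B$ transfers, it costs at least $B=Db$. Otherwise, each $F_k$ that occurs forces a new cycle rooted inside phrase $k$. In both cases the request costs at least $b\sum_k\mathbf 1[F_k]$. An epoch therefore costs at least $(1-2\eta)\tau B$ in expectation.

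The ratio of this bound to Equation 10 tends to $c$ as $\eta\to0$. Choose $\eta$ so that it exceeds $\rho$, and take enough epochs to overcome any additive constant. By averaging, some fixed workload violates $\rho$-competitiveness. ∎

### B.2 Proof of Proposition 2

Let $b=\beta=1$, $D=\lfloor\sqrt h\rfloor$, and $J=D^2$. Consider a request with a root followed by $D$ independent tokens, each uniform among $J$ choices. Choice $j$ is routed to expert $e_j$, and the root to $e_1$. Let $K$ be the size of this tree.

Let $F$ be the event that the decoder's trees in this request use more than $J/2$ distinct experts. For token $k$, consider the cycle that contains the preceding token. If its tree uses more than $J/2$ experts, then $F$ occurs. Otherwise token $k$ starts a new cycle with conditional probability at least $1/2$. Summing over $k$ gives

$$\mathbb E[\text{cycles}]+D\Pr(F)\ge D/2 .$$

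So in expectation the request either takes at least $D/4$ cycles or uses at least $J/8$ distinct experts. For a cache-blind decoder, both expectations depend only on the request.

Take $r=\lceil16M/J\rceil$ such requests on disjoint sets of experts. If one of them takes at least $D/4$ cycles, repeat it. The reference caches its $J\le h$ experts and then pays 1 per request, so the ratio is at least $D/4$.

Otherwise, repeat the whole list. Each pass needs at least $rJ/8-M\ge rJ/16$ transfers in expectation, whatever the cache holds at its start. Autoregressive decoding pays at most $2(D+1)r\le4Dr$ per pass, so the ratio is at least $D/64$. ∎
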